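# The number of parameters that deep ReLU networks need for benign overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large a deep ReLU network must be to fit noisy labels and still predict well. The $N$ training labels come from a fixed network and are flipped with probability $p$. We ask for the least number of real parameters with which a network of depth $L$ attains training error $\tau<p$ and error $q$ on clean test data. If $L\to\infty$ and $L=N^{o(1)}$, the answer is $(1+o(1))NR(\tau,q)/(\frac12L\log N+\log(1/q))$, where $R$ is an explicit rate function and $q$ may depend on $N$ arbitrarily. The same expression gives the order at every sufficiently large constant depth. For unrestricted depth the order is $\min\{N,\sqrt{N\log(1/q)}\}$. These orders also hold for regression with square loss, where linear models need order $N/q$ parameters.

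## 1 Introduction

Deep networks are often trained until they fit every training label, including the wrong ones, and they can predict well nonetheless [25]. Such overfitting is called benign if the test error approaches the Bayes error [3], and tempered if it stays above the Bayes error without becoming trivial [14]. Benign overfitting has been established for linear regression and for certain two-layer networks in high dimension [3, 8]. A separate line of research studies memorization capacity, which concerns the size needed to fit data regardless of test error. In this work we use its methods to measure the cost of fitting noise harmlessly.

How many parameters must a network have if its training error is to lie below the noise level while its excess risk is at most $q$? For linear regression the answer is known. An interpolating predictor with $P$ features has expected excess risk of order at least $N/P$ [11, 18]. Ghosh and Belkin [9] extended this to a trade-off among size, training loss and test loss. Wen, Teng and Zhang [22] showed that mild overparameterization can also be insufficient for linear classifiers.

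For networks, there are interpolators with small excess risk that use at least order $N$ parameters [13, 17]. At the other extreme, Manoj and Srebro [15] showed that the shortest interpolating program overfits in a tempered way. Harel et al. [10] proved the same for the smallest threshold network with binary weights. Without a requirement on test error, $\widetilde O(\sqrt N)$ real parameters memorize $N$ separated points [20], and Yang and Yang [23] gave a trade-off between width and depth for this task.

These results leave open how far above the interpolation threshold a network must be before it can overfit benignly, and how quickly further parameters reduce its error. The arguments for linear models do not apply to networks, and description length does not control real weights. To our knowledge, no matching bounds were known.

We answer both questions for a teacher network with random label noise. Let $P^*$ be the least number of parameters of a network of depth at most $L$ with training error at most $\tau$ and clean test error at most $q$. Put $\Lambda=\log(1/q)$. Theorems 2.1 and 3.2 show that, with probability tending to one,

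$$
P^*=(1+o(1))\,\frac{N\,R(\tau,q)}{\frac12L\log N+\Lambda}\qquad\text{if }L\to\infty,\ L=N^{o(1)}. \tag{1.1}
$$

The function $R$ is defined in (2.1) and equals $(p-\tau)\Lambda+O(1)$. We also obtain

$$
P^*\asymp\frac{N\Lambda}{L\log N+\Lambda}\quad(L_0\le L\le N^{1/3}),\qquad
P^*\asymp\min\{N,\sqrt{N\Lambda}\}\quad(L=\infty), \tag{1.2}
$$

where $L_0$ is a constant. Theorem 3.3 proves (1.2) for square loss. Thus the best attainable excess risk falls exponentially with the overparameterization ratio, whereas for linear regression it falls only inversely.

Our construction starts from the method of Yang and Yang [23], which builds on [4, 20]. They divide the data into blocks, pack each block into real weights, extract several entries in parallel, and match them against the input. A failed match can be used to leave the teacher's prediction unchanged. The precision of the stored locations then controls the test error, and $q$ takes the role of their separation distance.

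Two further ingredients give the exact constant. First, the part of a weight left after extraction can store one more location, however precise. This produces the sum in the denominator of (1.1). Second, for larger $q$ we store seeds of a random code instead of locations. Seeds were used for interpolation in [10, 15]. The cost of $\log(1/q)$ per stored item is classical for membership testers [6], and $R$ is a rate function of the kind arising in source coding with a mismatched codebook [7].

For the lower bound we count sign patterns on a point set much larger than the sample and show that each pattern can serve few samples, as in [19, 23]. The counts used there are too weak for (1.1). We prove a growth function bound in which the logarithm of the number of points is paid once per parameter, rather than once per parameter and layer.

Section 2 contains the construction. Section 3 proves its optimality and treats regression, and Section 4 concludes. We write $\log$ for the natural logarithm, $[n]=\{1,\dots,n\}$, and $\oplus$ for addition modulo two. The binary entropy is $H$, and $\mathrm{kl}(a\|u)=a\log\frac au+(1-a)\log\frac{1-a}{1-u}$. Constants in $\lesssim,\asymp,O(\cdot)$ may depend on the data distribution, on $\tau$, and on any displayed subscripts. "With high probability" means with probability tending to one as $N\to\infty$.

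## 2 Main result

Let $\sigma(z)=\max\{z,0\}$. A network with $L'$ hidden layers is a map $A_{L'+1}\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where $A_\ell:\mathbb R^{W_{\ell-1}}\to\mathbb R^{W_\ell}$ is affine, $W_0=d$ and $W_{L'+1}=1$. It has $\sum_\ell(W_{\ell-1}+1)W_\ell$ parameters. These are arbitrary reals, and zeros are counted. Let $\mathcal{NN}(P,L)$ contain all networks with at most $P$ parameters and at most $L$ hidden layers, where $L=\infty$ is allowed. A network $f$ defines the classifier $h_f=\mathbf 1\{f\ge0\}$.

The inputs $X_1,\dots,X_N$ are drawn independently from a fixed distribution $\mu$ on the unit ball of $\mathbb R^d$ whose first coordinate has a bounded density. Fix a teacher network $f^*$, and put $h^*=h_{f^*}$. The labels are $Y_i=h^*(X_i)\oplus Z_i$, where the $Z_i$ are Bernoulli variables with mean $p\in(0,1/2)$, independent of each other and of the inputs. Write $\hat p=N^{-1}\sum_iZ_i$. The excess risk of a classifier $h$ is $(1-2p)\mu(h\ne h^*)$.

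Fix $\tau\in[0,p)$, and let $q=q_N\in(0,1/2]$ and $L=L_N$ be arbitrary sequences. Define $P^*$ as the least $P$ for which some $f\in\mathcal{NN}(P,L)$ satisfies

$$
\#\{i:h_f(X_i)\ne Y_i\}\le\tau N,\qquad \mu(h_f\ne h^*)\le q.
$$

Interpolation is the case $\tau=0$. Such existence events are projections of Borel sets, so they are measurable after completion.

For $a=(a_1,a_0)\in[0,1]^2$ and $u\in[0,1]$, put

$$
\mathcal E(a)=p(1-a_1)+(1-p)a_0,\qquad J(a,u)=p\,\mathrm{kl}(a_1\|u)+(1-p)\,\mathrm{kl}(a_0\|u),
$$

$$
R=R(\tau,q)=\min\{J(a,u):\mathcal E(a)\le\tau,\ u\le q\}. \tag{2.1}
$$

Here $a_1$ and $a_0$ represent the fractions of flipped and unflipped training points at which a classifier departs from $h^*$. The number $u$ represents the corresponding fraction of test points.

We record three properties. Since $pa_1\ge p-\mathcal E(a)$,

$$
J(a,u)\ge(p-\mathcal E(a))\log(1/u)-\log2. \tag{2.2}
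$$

The choice $a=(1-\tau/p,0)$, $u=q$ matches this bound up to an additive constant. Also $R(\tau,1/2)>0$, because $J=0$ forces $a_1=a_0=u$, and hence $\mathcal E(a)\ge p$ when $u\le1/2$. Therefore

$$
R=(p-\tau)\Lambda+O(1),\qquad R\asymp\Lambda. \tag{2.3}
$$

Finally, let $a^\epsilon=(1-\epsilon)a+\epsilon(1,0)$ and $0<u'\le\min\{u,1/2\}$. Convexity of $\mathrm{kl}$ in its first argument gives

$$
\mathcal E(a^\epsilon)=(1-\epsilon)\mathcal E(a),\qquad
J(a^\epsilon,u')\le J(a,u)+\log(u/u')+\epsilon\log(1/u'). \tag{2.4}
$$

**Theorem 2.1.** *There is a constant $L_0$ such that each of the following holds with high probability.*

1. *If $L_0\le L\le N^{1/3}$, then $P^*\lesssim N\Lambda/(L\log N+\Lambda)$.*
2. *If $L=\infty$, then $P^*\lesssim\min\{N,\sqrt{N\Lambda}\}$.*
3. *If $L\to\infty$ and $\log L=o(\log N)$, then for every fixed $\epsilon>0$,*
$$
P^*\le(1+\epsilon)\bar P,\qquad\text{where}\quad \bar P:=\frac{NR}{\frac12L\log N+\Lambda}.
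$$

Section 3 shows that all three bounds are sharp. We describe what part 3 means for interpolation in two regimes.

**Case 1: $\Lambda=o(L\log N)$.** For $q\le p$ we have $R(0,q)=p\log\frac1q+(1-p)\log\frac1{1-q}$. Its minimum $H(p)$ occurs at $q=p$, the clean error found for the smallest interpolators in the discrete models of [10, 15]. Let $P_0=2NH(p)/(L\log N)$ be the corresponding size. With $\lambda P_0$ parameters, $\lambda>1$, the best limiting clean error solves $R(0,q)=\lambda H(p)$. It is asymptotic to $e^{-\lambda H(p)/p}$ for large $\lambda$. Benign overfitting is therefore possible exactly when $P/P_0\to\infty$, however slowly.

**Case 2: $\Lambda\gtrsim L\log N$.** The size is now proportional to $N$. As $\Lambda/(L\log N)\to\infty$, it saturates at $pN$, one parameter for each wrong label.

### 2.1 Constructive proof

The classifier has the form $h^*\oplus g_1\oplus g_2$. The function $g_1$ does most of the fitting, and $g_2$ corrects it on a small part of the sample. Both depend only on $t(x)=(x_1+2)/4\in(0,1)$, and we regard them as functions of $t$ or of $x$. Let $B\ge 1$ bound the density of $t(X)$, and put $t_i=t(X_i)$. With high probability the $t_i$ are $N^{-3}$-separated, since the probability of failure is at most $B/N$.

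**Step 1: Routines and networks.** We describe computations on real registers using two operations, each involving at most $k$ registers.

- A *step* maps $z$ to $Az+c+\sum_jc_j\phi_j(a_j\cdot z)$. The scalar functions $\phi_j$ are right-continuous and piecewise affine, with $\nu$ pieces in total. A step has depth $2$ and size $O(k(k+\nu))$.
- A *lookup* reads an integer register $\beta\in\{0,\dots,m-1\}$ and appends the entry $\Theta_\beta$ of a fixed table in $[0,1)^m$. It has depth $7$ and size $m+O(k(k+\sqrt m))$.

A *routine* is a composition of these operations, and depths and sizes add. Every routine below may carry a bounded number of additional registers unchanged.

**Lemma 2.2.** *Suppose a routine of depth $L'$ and size $P'$ maps $(t(x),f^*(x))$ to a real number $G(x)$. For every finite set of inputs and every $\epsilon>0$, some network in $\mathcal{NN}(P'+O(1),L'+O(1))$ equals $G$ on that set and outside a set of $\mu$-measure at most $\epsilon$.*

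*Proof.* Represent each register $z$ by the neurons $\sigma(z)$ and $\sigma(-z)$. Each $\phi_j$ is an affine function plus multiples of $\sigma(z-s)$ and $\mathbf 1\{z\ge s\}$ at its breakpoints $s$. Replace the indicator by

$$
\sigma(K(z-s)+1)-\sigma(K(z-s)),
$$

which is exact unless $s-1/K<z<s$. A step then takes one layer of $O(k+\nu)$ neurons, followed by a layer holding the new registers.

For a lookup we use a two-layer table, in the spirit of [24]. Put $n=\lceil\sqrt m\rceil$, and write $\beta=ni+j$ with $0\le i,j<n$. Index the table by $(i,j)$, pad it with zeros, and set $\Theta_{i,-1}=0$. Two steps with $O(n)$ pieces compute $i$, $j$ and $(j+1)^2$.

The next layer contains $\sigma(i-l+1)$ for $0\le l<n$. By triangularity, these span all functions of $i\in\{0,\dots,n-1\}$. The following layer can therefore contain

$$
\sigma\big(\Theta_{i,l}-\Theta_{i,l-1}+4(j-l)+2\big),\qquad 0\le l<n.
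$$

Exactly the neurons with $l\le j$ are active, and their sum is $\Theta_{i,j}+2(j+1)^2$. A final register layer subtracts $2(j+1)^2$. The parameter count is $n^2+O(k(k+n))$.

Precede these layers by $f^*$, carrying $t(x)$ alongside it. For each fixed $x$, induction along the routine shows that the network is exact at $x$ for all sufficiently large $K$. Dominated convergence completes the proof. ∎

Carried registers, and steps whose $\phi_j$ are continuous, are implemented exactly at every input. Also, the integer part of a number in $[0,N^9)$ is computed by a routine of constant depth and size $O(N^{1/3})$: extract its 27 digits in base $\lceil N^{1/3}\rceil$ one at a time.

The next lemma adapts the extraction and matching of [23]. Its proof is in Section 2.2.

**Lemma 2.3.** *Let $r,\gamma,b,w,T,m\in\mathbb N$, and put*
$$
S=r+\lfloor r\gamma T/w\rfloor,\qquad\delta=2^{-bw}.
$$
*Let $v_{\beta,i}\in\delta\mathbb Z\cap[0,1)$ for $0\le\beta<m$ and $i\in[S]$. Let $\psi_1,\dots,\psi_S$ be right-continuous piecewise affine functions with at most three pieces each. Then*
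$$
(\beta,s)\longmapsto\sum_{i=1}^S\psi_i(s-v_{\beta,i})
$$
*is computed by a routine of depth $2T+7r+2$ and size $rm+O_{r,\gamma}(\sqrt m+T2^{b\gamma})$.*

**Step 2: Storing locations.**

**Lemma 2.4.** *With this notation, let $E\subset[0,1)$ have $n\ge1$ elements, and put $m=\lceil n/S\rceil$. There is a routine $g:[0,1)\to\{0,1\}$ of depth $2T+O(r)$ and size*
$$
(r+O(1))m+O_{r,\gamma}(\sqrt m+T2^{b\gamma})
$$
*such that $\{g=1\}$ contains $E$, has length at most $S\delta$, and lies within distance $\delta$ of $E$.*

*Proof.* Partition $[0,1)$ into $m$ intervals $[\alpha_\beta,\alpha_{\beta+1})$, each containing between $1$ and $S$ points of $E$. One step computes the index $\beta$ of the interval containing $t$, and the relative position

$$
s=(t-\alpha_\beta)/(\alpha_{\beta+1}-\alpha_\beta).
$$

This step uses a bounded number of registers, so its size is $O(m)$ independently of $r$ and $\gamma$.

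Let the $v_{\beta,i}$ be the relative positions of the points of $E$ in that interval, rounded down to multiples of $\delta$ and repeated if necessary. Apply Lemma 2.3 with $\psi_i=\mathbf 1_{[0,\delta)}$, and output $1$ when the sum is at least $1$. Within each interval, $\{g=1\}$ consists of at most $S$ subintervals of relative length $\delta$. Each of them contains a point of $E$. ∎

This gives our *correction routine*. Suppose $T\le N$ and $b\le\log_2N$. Take $r=\gamma=1$ and $w=\lceil\Lambda'/b\rceil$, where $\Lambda'=\log_2(N^4/q)\asymp\Lambda+\log N$. Then $\delta\le qN^{-4}$ and $S\gtrsim1+bT/\Lambda'$.

On the separation event, for every set of at most $n$ sample points, we obtain a routine $g$ whose restriction to the sample is the indicator of that set. It satisfies

$$
\mu(g=1)\le\frac qN,\qquad \text{depth}\le2T+O(1),\qquad
\text{size}\lesssim\frac{n\Lambda'}{\Lambda'+bT}+T2^b. \tag{2.5}
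$$

**Step 3: Storing seeds.** The correction routine spends order $\log N$ bits per point even when $q$ is constant. The next lemma removes this overhead. It holds for any fixed $p\in(0,1)$.

**Lemma 2.5.** *Fix $\eta\in(0,1/10]$, $\gamma\in\mathbb N$ and $c>0$. Let $b,w\in\mathbb N$ and $T\le N$, and suppose that $F=2^{bw}$ lies in $[N^c,N^{1/10}]$. Let $u\in(0,1/2]$ satisfy*
$$
uF\in\mathbb N,\qquad \Lambda_u:=\log(1/u)\le\tfrac\eta4\log F.
$$
*Suppose that $J=J(a,u)\ge c$. With high probability there are a routine $g$ with values in $\{0,1\}$ and a set $D\subset[N]$ such that:*

1. *$\mu(g=1)\le u+O(N^{-3})$ and $|D|=O_{\eta,c}(N\Lambda_u^2/\log^2N)$.*
2. *The number of $i\notin D$ with $g(X_i)\ne Z_i$ is at most $N(\hat p(1-a_1)+(1-\hat p)a_0)$.*
3. *The depth is $2T+O(1)$, and the size is $m+O_\gamma(\sqrt m+T2^{b\gamma}+N^{1/3})$, where*
$$
m\le1+\frac{NJ}{(1-3\eta)\gamma bT\log2}.
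$$

*Proof.* Take $r=1$, $S=1+\lfloor\gamma T/w\rfloor$ and

$$
m=\left\lceil\frac{NJ}{(1-3\eta)S\log F}\right\rceil.
$$

The bound on $m$ follows from $S\ge\gamma T/w$. Since $J\le\Lambda_u$, the number $M=mSF^2$ is at most $N^2$ for large $N$.

*Keys.* We use the leftover hash argument [12, 16]. Put

$$
z=\lfloor N^8t\rfloor,\qquad \kappa=\lfloor M\operatorname{frac}(\alpha z+\alpha')\rfloor.
$$

If $\alpha,\alpha'$ are independent and uniform on $[0,1)$, the keys $\kappa$ of distinct integers $z$ are uniform and pairwise independent. Every value of $z$ has probability at most $BN^{-8}$. Thus $\mu(\kappa=j)$ has mean $1/M$ and variance at most $BN^{-8}/M$. We may therefore fix $\alpha,\alpha'$ so that

$$
\sum_j|\mu(\kappa=j)-1/M|\le\sqrt{BM}\,N^{-4}=O(N^{-3}). \tag{2.6}
$$

At a cost of $O(N^{-2})$ in probability, we may treat the $N$ sample keys as independent and uniform. They are independent of the $Z_i$.

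Write $\kappa$ in mixed radix as $(\beta,\iota,\xi,\xi')$, where $0\le\beta<m$, $\iota\in[S]$, and $\xi,\xi'$ belong to the field $\mathbb F$ with $F$ elements. Call $(\beta,\iota)$ the *bucket*. Fix $Q\subset\mathbb F$ of size $uF$. Each bucket will store a seed $v\in\mathbb F$, and we define

$$
g=\mathbf 1\{\xi v+\xi'\in Q\}.
$$

Whatever the seeds are, a uniform key gives $g=1$ with probability $u$. So (2.6) proves the bound on $\mu(g=1)$.

*Choice of seeds.* Suppose a bucket contains $n_1$ flipped and $n_0$ unflipped sample points. Call a seed *good* if it gives $g=1$ on exactly $\lceil a_1n_1\rceil$ of the former and $\lfloor a_0n_0\rfloor$ of the latter. Store a good seed whenever one exists, and let $D$ index the points in the remaining buckets. Property 2 follows by summing over buckets.

Condition on the buckets and flips of all sample points. For a given bucket, the events that the different seeds are good have a common probability $\pi$. They are pairwise independent, because $(\xi v+\xi',\xi v'+\xi')$ is uniform for $v\ne v'$. By Chebyshev's inequality, no seed is good with probability at most $1/(F\pi)$.

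We use the standard estimate

$$
\Pr(\mathrm{Bin}(n,u)=j)\ge(n+1)^{-1}e^{-n\,\mathrm{kl}(j/n\|u)}.
$$

Changing $j$ by at most one changes its exponent by at most $\Lambda_u+\log n+1$. Hence, if $n_1+n_0\le\log^2N$,

$$
\log(1/\pi)\le n_1\mathrm{kl}(a_1\|u)+n_0\mathrm{kl}(a_0\|u)+2\Lambda_u+O(\log\log N). \tag{2.7}
$$

Now consider the bucket of a fixed sample point. Each other point contributes to the first two terms of (2.7) independently, by an amount in $[0,\Lambda_u]$. The total mean is at most $NJ/(mS)\le(1-3\eta)\log F$. By Bernstein's inequality, the total exceeds $(1-2\eta)\log F$ with probability at most $\exp(-\eta^2\log F/(3\Lambda_u))$. Otherwise, adding the fixed point's own contribution gives $\log(1/\pi)\le(1-\eta)\log F$ for large $N$.

Let $V$ count the points whose bucket has at most $\log^2N$ points and no good seed. We have shown that

$$
\mathbb EV\le N\big(e^{-\eta^2\log F/(3\Lambda_u)}+F^{-\eta}\big)=O_{\eta,c}(N\Lambda_u^2/\log^2N).
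$$

Changing one sample point changes $V$ by at most $2\log^2N$. McDiarmid's inequality gives $V\le\mathbb EV+N^{2/3}$ with high probability. The mean bucket size is $O_c(\log N)$, so Chernoff's bound shows that, with high probability, every bucket has at most $\log^2N$ points. Then $|D|=V$, which proves property 1.

*Implementation.* The key and its components require a bounded number of integer parts. Identify seeds with multiples of $\delta=1/F$ in $[0,1)$. Apply Lemma 2.3 with $s=\iota$ and

$$
\psi_i(z)=(i-z)\mathbf 1_{[i-1+\delta,\,i+\delta)}(z).
$$

Its output is the seed $v_{\beta,\iota}$. Finally, $g$ is a function of one integer encoding $(v,\xi,\xi')$. This takes one step with at most $F^3\le N^{1/3}$ pieces. ∎

**Proof of Theorem 2.1.** By Lemma 2.2, it suffices to construct a routine $g$ with $\mu(g=1)<q$ and $\#\{i:g(X_i)\ne Z_i\}\le\tau N$. A bounded number of further steps computes $(h^*\oplus g)-1/2$.

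*Parts 1 and 2.* Put $b_0=\lfloor\frac1{10}\log_2N\rfloor$. Let $b\in\{1,b_0\}$ and $T\le N$, with $bT\gtrsim\log N$. We claim that, for any fixed $p\in(0,1)$, with high probability there is a routine satisfying

$$
\begin{gathered}
g(X_i)=Z_i\ \text{ for all }i,\qquad \mu(g=1)<q,\\
\text{depth}\le4T+O(1),\qquad
\text{size}\lesssim\frac{N\Lambda}{\Lambda+bT}+T2^b+N^{1/3}.
\end{gathered} \tag{2.8}
$$

If $\Lambda>\frac1{1000}\log N$, then $\Lambda'\asymp\Lambda$, and we apply (2.5) to the flipped points.

Otherwise apply Lemma 2.5 with

$$
\eta=\tfrac1{10},\quad \gamma=1,\quad w=b_0/b,\quad a=(1,0),\quad u=\lfloor qF/2\rfloor/F.
$$

Here $u\in[q/4,q/2]$ and $J\asymp\Lambda$. The resulting routine $g_1$ is correct outside $D$, and $m\lesssim1+N\Lambda/(bT)$. Let $g_2$ be the correction routine for its errors in $D$. Since $|D|\Lambda'\lesssim N\Lambda$ and $\Lambda\lesssim bT$, the routine $g_1\oplus g_2$ satisfies (2.8).

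For part 1 take $(b,T)=(b_0,\lfloor L/8\rfloor)$. For part 2 take $b=1$ and $T=\lceil\min\{N,\sqrt{N\Lambda}\}\rceil$.

*Part 3.* By passing to subsequences, we may assume either $\Lambda=o(\log N)$ or $\Lambda\ge c\log N$ for some $c>0$. Fix a small $\eta\le1/10$, and put

$$
\gamma=\lceil1/\eta\rceil,\qquad b=\Big\lfloor\frac{\log_2N}{\gamma+1}\Big\rfloor,\qquad T=\lfloor(1-\eta)L/2\rfloor.
$$

For large $N$,

$$
\gamma bT\log2\ge(1-3\eta)\tfrac12L\log N. \tag{2.9}
$$

The correction routine will use $b_0$ and $T'=\lfloor\eta L/4\rfloor$ in place of $b$ and $T$, so the total depth is at most $L$. Since $\bar P=N^{1-o(1)}$, the terms $\sqrt m$, $T2^{b\gamma}$, $T'2^{b_0}$ and $N^{1/3}$ are all $o(\bar P)$.

Suppose first that $\Lambda=o(\log N)$. Let $(a,u_0)$ attain the minimum in (2.1). By (2.2) and (2.3), $\log(1/u_0)\asymp\Lambda$. Apply Lemma 2.5 with $w=1$, the pair $a^\eta$, and $u=\lfloor(1-\eta)u_0F\rfloor/F$. By (2.3) and (2.4),

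$$
J(a^\eta,u)\le(1+O(\eta))R.
$$

Thus (2.9) gives a routine $g_1$ of size at most $(1+O(\eta))\bar P$. Correcting its errors in $D$ costs

$$
O_\eta\big(N\Lambda^2/(L\log^2N)\big)+o(\bar P)=o(\bar P).
$$

The remaining training error is at most $\max\{\hat p/p,(1-\hat p)/(1-p)\}(1-\eta)\tau$, which is at most $\tau$ with high probability. The clean error is at most $(1-\eta)q+O(N^{-3})+q/N<q$.

Suppose next that $\Lambda\ge c\log N$. Take $r=\gamma$, and let $w$ be the least integer with $B(\gamma+\gamma^2T)2^{-bw}\le q/2$. Then $bw\log2\le(1+2\eta/c)\Lambda$ for large $N$. By (2.9),

$$
\frac Sr\ge1-\eta+\frac{\gamma T}w\ge(1-O_c(\eta))\frac{\Lambda+\frac12L\log N}{\Lambda}.
$$

Apply Lemma 2.4 to the first $n=\lceil(\hat p-\tau)N\rceil$ flipped points. The resulting $g_1$ has $\mu(g_1=1)\le q/2$. By (2.3), its size is at most $(1+O_c(\eta))\bar P$ with high probability.

Given the flips, $g_1$ is independent of the unflipped inputs. The expected number of these with $g_1=1$ is at most $qN\le N^{1-c}$. With high probability there are at most $N^{1-c/2}$, and correcting them costs $o(\bar P)$. At most $\hat pN-n\le\tau N$ training errors remain, and the clean error is less than $q$.

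In both cases, taking $\eta$ sufficiently small completes the proof. ∎

### 2.2 Proof of Lemma 2.3

Put $S_0=\lfloor r\gamma T/w\rfloor$. For each $\beta$, write $v_{\beta,1},\dots,v_{\beta,S_0}$ with $w$ digits each in base $2^b$. Concatenate these digits and pad with zeros to length $r\gamma T$. Deal the resulting stream to $r$ lists in $T$ rounds, giving each list $\gamma$ consecutive digits per round.

If list $j$ receives $d_1,\dots,d_{\gamma T}$, define

$$
\theta_{\beta,j}=\sum_{l=1}^{\gamma T}d_l2^{-bl}+2^{-b\gamma T}v_{\beta,S_0+j}\in[0,1).
$$

Load these $r$ numbers by $r$ lookups. This takes depth $7r$ and size $rm+O_r(\sqrt m)$.

In each of the next $T$ steps, extract the first $\gamma$ digits of every current number $\theta$, and replace $\theta$ by $\operatorname{frac}(2^{b\gamma}\theta)$. Each digit is a right-continuous step function of $\theta$ with at most $2^{b\gamma}$ pieces. The new $\theta$ is an affine combination of the old one and these digits. Thus each step reveals the next $r\gamma$ digits of the stream.

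One register stores the partial value of the entry currently being read. At most $r\gamma$ entries are completed in a round. Each is an affine function of this register and the new digits, with coefficients that depend only on the round and the entry's index. During the following step, in parallel with the next extraction, add the terms $\psi_i(s-v_{\beta,i})$ of these entries to an output register and update the partial value.

After $T$ rounds, the $r$ remaining numbers are exactly $v_{\beta,S_0+1},\dots,v_{\beta,S_0+r}$. One last step adds their terms and those of the entries completed in round $T$. Each of the $T+1$ steps has size $O_{r,\gamma}(2^{b\gamma})$, which proves the lemma. ∎

## 3 Optimality

A set of measure $q$ becomes visible only among about $1/q$ test points. We therefore need to count the sign patterns of networks on very large point sets. On $M$ points, the layerwise argument of [2] gives a logarithmic count of order $PL\log M$. Enumerating activation states gives order $P(\log M+P)$, as in [19, 23]. Neither yields the denominator of (1.1).

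We instead show that each pattern is determined by a connected component of a set defined using at most $P$ of the points, and apply the layerwise argument to those points only. The reduction to components follows Warren [21]; see also [1, Chapter 7]. We use the following consequence of [5, Theorem 1.1].

**Lemma 3.1.** *Consider $s\ge P$ polynomials of degree at most $\Delta\ge1$ on $\mathbb R^P$. Partition $\mathbb R^P$ according to their signs in $\{-1,0,1\}$. The total number of connected components of the parts is at most*
$$
\sum_{j\le P}\binom sj4^j\Delta(2\Delta-1)^{P-1}\le(8e\Delta s/P)^P.
$$

**Theorem 3.2.** *Each of the following holds with high probability, even if $\mu$ and the measurable classifier $h^*$ are arbitrary.*

1. *If $1\le L\le N^{1/3}$, then $P^*\gtrsim N\Lambda/(L\log N+\Lambda)$.*
2. *If $L=\infty$, then $P^*\gtrsim\min\{N,\sqrt{N\Lambda}\}$.*
3. *If $L\to\infty$ and $\log L=o(\log N)$, then $P^*\ge(1-\epsilon)\bar P$ for every fixed $\epsilon>0$.*

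*Proof.* **(i) The number of sign patterns.** Let $\Pi(M)$ be the largest number of vectors $(\mathbf 1\{f(x_i)\ge y_i\})_{i\le M}$ obtained from $f\in\mathcal{NN}(P,L)$, over all choices of points $x_i$ and real thresholds $y_i$. We prove that, for $M\ge P$,

$$
\log\Pi(M)\le P\Big(\log M+\log P+6+\min\Big\{2P,\ \tfrac{L+1}2\log P+L\log(8eL)\Big\}\Big). \tag{3.1}
$$

Fix an architecture with $L'\le L$ hidden layers and $U$ hidden neurons. Then $U+1\le P$ and $L'+1\le P$. There are at most $2^P$ such architectures. Adding unused variables, take the parameter space to be $\mathbb R^P$, and write $\varphi_i(\theta)=f_\theta(x_i)-y_i$.

By slightly increasing the output bias, every attainable pattern $s\in\{\pm1\}^M$ can be attained with strict inequalities. Hence, for sufficiently small $\epsilon_1,\dots,\epsilon_M>0$, all the sets

$$
K_s=\{\theta:s_i\varphi_i(\theta)\ge\epsilon_i\text{ for all }i\}
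$$

corresponding to attainable patterns are nonempty. They are also pairwise disjoint. A locally Lipschitz image of $\mathbb R^P$ in $\mathbb R^{P+1}$ has measure zero. We can therefore choose the $\epsilon_i$ so that no $\theta$ satisfies more than $P$ of the equations $|\varphi_i(\theta)|=\epsilon_i$.

Choose $\theta_s\in K_s$ with as many tight constraints as possible, and let $I$ index them. Thus $|I|\le P$. Put

$$
\mathcal Z=\{\theta:s_i\varphi_i(\theta)=\epsilon_i\text{ for all }i\in I\}.
$$

The set $K_s\cap\mathcal Z$ is closed in $\mathcal Z$. It is also open in $\mathcal Z$, since by maximality none of its points has a further tight constraint. So the component of $\mathcal Z$ containing $\theta_s$ lies in $K_s$. Consequently, $s$ is determined by $I$, the signs $s|_I$, and a component of $\mathcal Z$. There are at most $(2eM/P)^P$ choices for the first two.

To count components, partition $\mathbb R^P$ by the signs of all hidden preactivations at the inputs indexed by $I$. Given the signs in the earlier layers, the preactivations in layer $\ell$ are at most $PW_\ell$ fixed polynomials of degree at most $\ell$. By Lemma 3.1, the number of regions is at most

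$$
\prod_{\ell=1}^{L'}(8e\ell W_\ell)^P\le\big((8eL)^LP^{(L+1)/2}\big)^P.
$$

Here we used $\prod_{\ell=1}^{L'}W_\ell^2\le\prod_{\ell=0}^{L'}W_\ell W_{\ell+1}\le P^{L'+1}$. The number of regions is also at most $3^{PU}\le e^{2P^2}$.

The intersection of $\mathcal Z$ with one region is defined by a single sign condition on at most $P(U+1)$ polynomials of degree at most $L'+1$. By Lemma 3.1, it has at most $(8eP^2)^P$ components. Multiplying these counts proves (3.1).

**(ii) The samples served by one pattern.** Put $M=\lceil N^2/q\rceil$ and $q^+=(1+3/N)q$, with $N\ge3$. Let $\mathcal G$ be a class of $\{0,1\}$-valued functions with at most $\Pi$ patterns on any $M$ points. For every fixed $\mathcal A\subset\{0,1\}^N$, we claim that

$$
\Pr\big(\exists g\in\mathcal G:\mu(g=1)\le q,\ (g(X_i))_{i\le N}\in\mathcal A\big)
\le3\Pi\max_{u\le q^+}\mathrm{Ber}(u)^{\otimes N}(\mathcal A). \tag{3.2}
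$$

Add $M-N$ independent inputs. If the event on the left occurs, fix a witness $g$ using only the original sample. By Chebyshev's inequality, with probability at least $3/4$ it equals one on at most

$$
N+qM+2\sqrt{qM}\le q^+M
$$

of all $M$ inputs.

By exchangeability, we may now fix these $M$ inputs and draw the training sample from them without replacement. Each ordered sample of indices has probability at most $2M^{-N}$, because $M\ge N^2$. A pattern with a fraction $u$ of ones therefore produces a vector in $\mathcal A$ with probability at most $2\,\mathrm{Ber}(u)^{\otimes N}(\mathcal A)$. A union bound over patterns proves (3.2).

**(iii) Derivation of the bounds.** Condition on flips with $|\hat p-p|\le N^{-1/3}$, an event of high probability. Take $\mathcal G=\{h_f\oplus h^*:f\in\mathcal{NN}(P,L)\}$, and let $\mathcal A$ be the Hamming ball of radius $\tau N$ around $(Z_i)$.

Write $\hat J$ and $\hat{\mathcal E}$ for $J$ and $\mathcal E$ with $\hat p$ in place of $p$. Split $\mathcal A$ according to the fractions $a_1,a_0$ of ones at flipped and unflipped indices. Since $\Pr(\mathrm{Bin}(n,u)=j)\le e^{-n\,\mathrm{kl}(j/n\|u)}$,

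$$
\mathrm{Ber}(u)^{\otimes N}(\mathcal A)\le(N+1)^2\max_{\hat{\mathcal E}(a)\le\tau}e^{-N\hat J(a,u)}.
$$

We check that $\hat J(a,u)\ge(1-o(1))R$ uniformly over these $a$ and $u\le q^+$. If $u=0$, then $\hat J=\infty$. Otherwise choose $\epsilon'=O(N^{-1/3})$ with $\hat p\ge(1-\epsilon')p$ and $1-\hat p\ge(1-\epsilon')(1-p)$, and put $u'=u/(1+3/N)$. The pair $(a^{\epsilon'},u')$ is feasible in (2.1). Inequality (2.2), applied with $\hat p$, gives $\log(1/u')\lesssim\hat J+1$. Hence (2.4) yields

$$
R\le\frac{\hat J}{1-\epsilon'}+\frac3N+O(\epsilon')(\hat J+1).
$$

Since $R\gtrsim1$, the assertion follows. Thus (3.2) shows that $P^*>P$ with high probability whenever

$$
\log\Pi(M)\le(1-\epsilon'')NR\quad\text{for some fixed }\epsilon''>0. \tag{3.3}
$$

For $P\le N$, inequality (3.1) gives

$$
\log\Pi(M)\le P\Big(\Lambda+O(\log N)+\min\big\{2P,\ \tfrac12L\log N+O(L\log(2L))\big\}\Big). \tag{3.4}
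$$

In part 1 the right side is $O(P(\Lambda+L\log N))$. In part 2 it is $O(P(\Lambda+\log N+P))$. Since $R\asymp\Lambda$, condition (3.3) holds when $P$ is a sufficiently small constant multiple of the claimed bound. In part 3 the right side is at most $(1+o(1))P(\Lambda+\frac12L\log N)$, so (3.3) holds for $P=\lfloor(1-\epsilon)\bar P\rfloor$. All these choices satisfy $P\le N$ for large $N$. ∎

We now turn to square loss, the setting of the linear trade-off in [9]. Let $Y_i=f^*(X_i)+\zeta_i$, with $\mu$ and $f^*$ as in Section 2. The $\zeta_i$ are independent copies of a centered variable $\zeta$ with finite positive variance, and are independent of the inputs. Fix $\vartheta\in(0,1)$. Let $P^*_{\rm reg}$ be the least $P$ for which some $f\in\mathcal{NN}(P,L)$ satisfies

$$
\frac1N\sum_i(f(X_i)-Y_i)^2\le\vartheta\,\mathbb E\zeta^2,\qquad \|f-f^*\|_{L^2(\mu)}^2\le q.
$$

**Theorem 3.3.** *There are constants $q_0>0$ and $L_0$ such that, for $q\le q_0$, both estimates in (1.2) hold for $P^*_{\rm reg}$ with high probability. The constants may depend on $\vartheta$.*

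*Proof.* Choose a function $\phi$ with finitely many values $c_1,\dots,c_K$, each of positive probability, such that $\mathbb E(\zeta-\phi(\zeta))^2<\vartheta\mathbb E\zeta^2$. Necessarily $K\ge2$. Put $C=\max_j|c_j|$.

For each $j$, apply (2.8) to the bits $\mathbf 1\{\phi(\zeta_i)=c_j\}$, with $q/(2KC^2)$ in place of $q$. Use the same choices of $b$ and $T$ as before, except that $T=\lfloor L/(8K)\rfloor$ at finite depth. Run the resulting routines $g_j$ in succession. Clip $\sum_jc_jg_j$ to $[-C,C]$, and add $f^*$.

The clipping and the register holding $f^*$ are implemented exactly, so the network of Lemma 2.2 is everywhere within $C$ of $f^*$. It can be chosen to equal $f^*$ outside a set of measure $q/C^2$. Its training residuals are $\phi(\zeta_i)-\zeta_i$. The law of large numbers completes the upper bounds.

For the lower bounds, choose $c,C'>0$ such that $\psi(\zeta)=\min\{\sigma(|\zeta|-c)^2,C'\}$ has mean greater than $\vartheta\mathbb E\zeta^2$. Given $f$, let $g=\mathbf 1\{f-f^*\notin[-c,c)\}$. Its training loss is at least

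$$
\frac1N\sum_i\psi(\zeta_i)-\frac{C'}N\sum_ig(X_i).
$$

Thus, with high probability, every admissible $f$ has $\sum_ig(X_i)\ge\rho N$ for a constant $\rho>0$. Markov's inequality also gives $\mu(g=1)\le q/c^2$.

These functions $g$ have at most $\Pi(2M)$ patterns on $M$ points. Apply (3.2) with $q/c^2$ in place of $q$, taking $\mathcal A$ to be the vectors with at least $\rho N$ ones. For small $q_0$, the probability that an admissible network exists is at most

$$
o(1)+3\Pi(2M)\,2^N(2q/c^2)^{\rho N}\le o(1)+3\Pi(2M)e^{-\rho N\Lambda/2}.
$$

Estimate (3.4) also holds for this $\Pi(2M)$, and the lower bounds follow as before. ∎

Table 1 collects the results for classification. Its last two rows also apply to regression.

**Table 1.** The least number of parameters for training error $\tau$ and clean error $q=e^{-\Lambda}$.

| Depth | Test error | Size | Bounds agree up to |
|---|---|---|---|
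| $L\to\infty,\ L=N^{o(1)}$ | $q$ fixed | $2NR(\tau,q)/(L\log N)$ | $1+o(1)$ |
| $L\to\infty,\ L=N^{o(1)}$ | $q=N^{-s}$, $s>0$ fixed | $2s(p-\tau)N/L$ | $1+o(1)$ |
| $L\to\infty,\ L=N^{o(1)}$ | $\Lambda/(L\log N)\to\infty$ | $(p-\tau)N$ | $1+o(1)$ |
| $L_0\le L\le N^{1/3}$ | any | $N\Lambda/(L\log N+\Lambda)$ | a constant factor |
| unrestricted | any | $\min\{N,\sqrt{N\Lambda}\}$ | a constant factor |

## 4 Conclusion

We determined the trade-off among the size, training error and test error of deep ReLU networks with real weights under random label noise. When the depth grows subpolynomially, we obtained the leading constant for every target test error. We obtained the order at large constant depth and at unrestricted depth, for both classification and regression. In particular, benign overfitting needs an unbounded overparameterization ratio, but any unbounded ratio suffices.

Several questions remain. Our theorems concern the existence of networks: the construction uses the teacher and weights of high precision. The lower bounds apply to every training algorithm, but we do not know whether gradient methods can approach them. The leading constant is also open at fixed and at unrestricted depth. Finally, for depth close to $\sqrt{N\Lambda}$, our methods leave a logarithmic gap of the same kind as the known gap for the VC dimension [2].
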